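\documentclass[pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Sensitivity of steady-state Langevin currents to finite forces: A correlation-time approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fluctuation-response inequality bounds the ratio between the variance of an observable and its squared response to an infinitesimal perturbation. Its Chapman--Robbins extension to finite perturbations becomes exponentially weak as the observation time grows. We determine how much of this loss can be avoided for currents and other time-additive observables. We consider overdamped Langevin systems that start in a steady state, have integrated correlation times at most $\tau$, and are perturbed by a force bounded by $|\theta|$ in units of the noise amplitude. For a static force, the unperturbed diffusion coefficient $D_\Theta$ of an observable and the shift $\Delta j$ of its mean rate satisfy $D_\Theta/(\Delta j)^2\ge\theta^{-2}-\tau$. We also obtain finite-time relations that constrain all orders of nonlinear response at once. The long-time bound is optimal, as the phase of an explicit limit cycle oscillator approaches it. For $\theta^2\tau>1$, we find the largest exponential growth rate of the squared response relative to the variance. It reaches the Chapman--Robbins rate precisely when $\theta^2\tau\ge4$. Finally, for fixed $0<\theta^2\tau<1$ and a large entropy production rate $\sigma$, we show that the least relative excess of a current over the bound is of order $1/(\sigma\tau)$.
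\end{abstract}

\maketitle

\section{Introduction}

Trade-offs among precision, sensitivity, and dissipation are a central subject of stochastic thermodynamics. The thermodynamic uncertainty relation limits the precision of currents \cite{BS,GHPE}, and the fluctuation-response inequality limits their linear response \cite{DS}. Hasegawa and Van Vu identified both as instances of the Cram\'er--Rao inequality \cite{HV}. They also observed numerically that the phase of a noisy oscillator violates the fluctuation-response inequality at finite force, and they obtained a valid bound from the Chapman--Robbins inequality. That bound involves the Pearson divergence between trajectory distributions, which grows exponentially in time. It therefore gives no relation between the frequency shift of an oscillator and its phase diffusion coefficient. How large the violation can be, and whether a large violation requires dissipation, was left undetermined.

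The linear theory has since been refined into exact identities \cite{APE,CKPL,VVBS}. Beyond linear response, there are bounds based on higher derivatives or finite tilts of the path probability \cite{ZL,Farih}, and relations for local perturbations of jump processes \cite{BL}. The poor scaling of the Chapman--Robbins inequality is known in uncertainty quantification \cite{KRW}. The usual remedies need the full cumulant generating function of the observable \cite{DS,DKPP}, or its supremum norm together with a functional inequality \cite{BRB}.

In this paper, we obtain bounds that need only the unperturbed variance of the observable and one correlation time of the unperturbed system. They apply to time-additive observables, a steady initial state, and bounded perturbations. We first derive a finite-time inequality for time-dependent forces. For static forces, we then find the optimal inequality for an exponential observation window, together with its equality condition and its long-time consequences. We further show that a current can approach equality only if the entropy production diverges. A single family of oscillators establishes all the optimality statements.

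Our starting point is the martingale decomposition used for linear response in Ref.~\cite{VVBS}. Mean-square estimates of a perturbed steady state, for perturbations smaller than a spectral gap, appear in Refs.~\cite{KO,ABF,NR}. In particular, Ref.~\cite{NR} contains an analog of Eq.~\eqref{eq:hnorm} for reversible Markov chains. To our knowledge, the fluctuation-response bounds below, their optimality, and their thermodynamic cost are new.

\section{Model}

We study the Ito Langevin equation
\begin{equation}
\dot{\bm x}=\bm A(\bm x)+\theta\bm Z(\bm x,t)+\sqrt2\,\bm C(\bm x)\bm\xi(t)
\label{eq:model}
\end{equation}
on $\mathbb R^N$, where some coordinates may be periodic and $\bm\xi$ is standard white Gaussian noise. The coefficients $\bm A$ and $\bm C$ are smooth, and $\bm B\equiv\bm C\bm C^\top$ is positive definite. We assume that the unperturbed process ($\theta=0$) does not explode and has a steady-state density $P^{\rm ss}$. The system starts from $P^{\rm ss}$, and the perturbation is switched on at $t=0$. We normalize it by
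\begin{equation}
\bm Z^\top\bm B^{-1}\bm Z\le1 .
\label{eq:Z}
\end{equation}
For a constant force $F$ and additive noise of intensity $D$, as in the oscillator of Ref.~\cite{HV}, Eq.~\eqref{eq:Z} is an equality and $\theta=F/\sqrt D$.

We write $\av{\cdots}_\theta$ for perturbed averages. Averages without a subscript, and all variances, refer to the unperturbed steady state. We use the norms $\|f\|^2\equiv\av{|f|^2}$ and $\|\bm\zeta\|_B^2\equiv\av{\bm\zeta^\top\bm B\bm\zeta}$, and the backward generator $\cL\equiv\sum_iA_i\partial_i+\sum_{ij}B_{ij}\partial_i\partial_j$. With the steady-state probability current $\bm J^{\rm ss}$ and $\bm v\equiv\bm J^{\rm ss}/P^{\rm ss}$, the unperturbed entropy production rate is $\sigma\equiv\av{\bm v^\top\bm B^{-1}\bm v}$.

Let $d\bm M\equiv d\bm x-\bm A\,dt$. An \emph{additive observable} is
\begin{equation}
\Theta_T=\int_0^T\left[\bm\Lambda(\bm x,t)^\top d\bm M+b(\bm x,t)\,dt\right],\qquad
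\int_0^T\left(\|\bm\Lambda\|_B^2+\|b\|^2\right)dt<\infty ,
\label{eq:obs}
\end{equation}
with the Ito product. We call it a \emph{current} if $\bm\Lambda$ is smooth and time independent and $b=\bm\Lambda^\top\bm A+\mathrm{Tr}[\bm B\,\partial\bm\Lambda/\partial\bm x]$. Then $\Theta_T$ is the Stratonovich integral $\int_0^T\bm\Lambda^\top\circ d\bm x$. The integrated phase of an oscillator has this form. We define the response and the variance by
\begin{equation}
R_T\equiv\av{\Theta_T}_\theta-\av{\Theta_T},\qquad V_T\equiv\Var[\Theta_T].
\end{equation}
A ratio of variance to squared response is read as infinite when the response vanishes. The inequality of Ref.~\cite{HV} is
\begin{equation}
\frac{V_T}{R_T^2}\ge\frac1{\mathbb D_{\rm PE}}\ge\frac1{e^{\theta^2T/2}-1},
\label{eq:CR}
\end{equation}
where $\mathbb D_{\rm PE}$ is the Pearson divergence between the path probabilities. When Eq.~\eqref{eq:Z} is an equality, so is the second step of Eq.~\eqref{eq:CR}, whatever the drift (Appendix~\ref{app:mart}).

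We use two correlation times. The first is any $\tau>0$ such that
\begin{equation}
\limsup_{T\to\infty}\frac1{2T}\Var\left[\int_0^Tf(\bm x)\,dt\right]\le\tau\,\Var[f]
\label{eq:tau}
\end{equation}
for every square-integrable $f$. Thus $\tau$ bounds all integrated correlation times, which were studied thermodynamically in Ref.~\cite{DGS}. The second is any $\tau_*>0$ such that
\begin{equation}
\Var\left[\int_0^Tf(\bm x,t)\,dt\right]\le2\tau_*\int_0^T\Var[f(\cdot,t)]\,dt
\label{eq:taustar}
\end{equation}
for every $T$ and every square-integrable $f(\bm x,t)$. If $\Var[e^{t\cL}f]\le e^{-2\lambda t}\Var[f]$ for all $f$, Young's convolution inequality shows that $\tau=\tau_*=1/\lambda$ is admissible. In general, $\tau_*$ is sensitive to spectral peaks at all frequencies, whereas $\tau$ involves only zero frequency. This distinction matters for coherent oscillators.

\section{Finite-time inequality}

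\subsection{Derivation of uncertainty relation}

Assume Eq.~\eqref{eq:taustar}, and let $r_n$ be the coefficient of $\theta^n$ in the Taylor series of $R_T$. We show that every additive observable satisfies
\begin{equation}
V_T\ge\frac2T\sum_{n=1}^\infty\frac{r_n^2}{\tau_*^{\,n-1}}
\label{eq:sum1}
\end{equation}
and, for every $T>0$ and $\theta\ne0$,
\begin{equation}
\frac{V_T}{R_T^2}\ge\frac2T\left(\frac1{\theta^2}-\tau_*\right).
\label{eq:main1}
\end{equation}

An additive observable can be represented as (Appendix~\ref{app:mart})
\begin{equation}
\Theta_T=G(\bm x(0))+\int_0^T\bm\zeta(\bm x,t)^\top d\bm M,\qquad
V_T=\Var[G]+2\int_0^T\|\bm\zeta\|_B^2\,dt ,
\label{eq:rep}
\end{equation}
where $\bm\zeta$ depends only on the present state and time. Its response is exactly
\begin{equation}
R_T=\theta\av{\Theta_T^{(1)}}_\theta,\qquad\Theta_T^{(1)}\equiv\int_0^T\bm Z^\top\bm\zeta\,dt .
\label{eq:shift}
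\end{equation}
The key point is that $\Theta_T^{(1)}$ is again an additive observable and does not depend on $\theta$.

Put $f=\bm Z^\top\bm\zeta$. Equation~\eqref{eq:Z} gives $f^2\le\bm\zeta^\top\bm B\bm\zeta$, and hence
\begin{equation}
V_T\ge2\int_0^T\left(\av f^2+\Var[f]\right)dt\ge\frac2T\av{\Theta_T^{(1)}}^2+\frac1{\tau_*}\Var[\Theta_T^{(1)}].
\end{equation}
Repeating the construction yields observables $\Theta_T^{(n)}$. With $r_n=\av{\Theta_T^{(n)}}$, we find for every $m$
\begin{align}
V_T&\ge\frac2T\sum_{n=1}^m\frac{r_n^2}{\tau_*^{\,n-1}}+\frac{\Var[\Theta_T^{(m)}]}{\tau_*^{\,m}},\label{eq:iter}\\
R_T&=\sum_{n=1}^mr_n\theta^n+\theta^m\left(\av{\Theta_T^{(m)}}_\theta-\av{\Theta_T^{(m)}}\right).
\end{align}
By Eqs.~\eqref{eq:CR} and \eqref{eq:iter}, the square of the remainder is at most $(\theta^2\tau_*)^mV_T\mathbb D_{\rm PE}$. Therefore $R_T=\sum_nr_n\theta^n$ for $\theta^2\tau_*<1$, which identifies the $r_n$ and proves Eq.~\eqref{eq:sum1}. In this range, the Cauchy--Schwarz inequality gives
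\begin{equation}
R_T^2\le\frac{TV_T}2\sum_{n=1}^\infty\theta^{2n}\tau_*^{\,n-1}=\frac{TV_T}{2}\,\frac{\theta^2}{1-\theta^2\tau_*}.
\end{equation}
This is Eq.~\eqref{eq:main1}, which is trivial for $\theta^2\tau_*\ge1$.

\subsection{Comparison with information inequalities}

Suppose that Eq.~\eqref{eq:Z} is an equality. The Fisher information is then $\mathcal I(0)=T/2$, and the right-hand side of Eq.~\eqref{eq:main1} is $1/[\theta^2\mathcal I(0)]-2\tau_*/T$. Thus the fluctuation-response inequality can fail by at most $2\tau_*/T$, whatever the strength of the force. For $\theta^2\tau_*<1$, the exponentially small bound of Eq.~\eqref{eq:CR} is replaced by one of order $1/T$.

The first term of Eq.~\eqref{eq:sum1} is the Cram\'er--Rao bound. Its classical higher-order extension, the Bhattacharyya bound, here reads $V_T\ge\sum_nn!\,(2/T)^nr_n^2$. When $V_T$ and the $r_n$ grow linearly in $T$, each nonlinear term of that bound becomes negligible. Every term of Eq.~\eqref{eq:sum1} remains of order $T$.

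\section{Optimal inequality for a static force}

\subsection{Derivation of uncertainty relation}

From now on, $\bm Z$, $\bm\Lambda$, and $b$ are time independent, and we assume only Eq.~\eqref{eq:tau}. For $p>0$, we observe the system through an exponential window:
\begin{equation}
\tilde V_p\equiv\Var\left[\int_0^\infty e^{-pt}d\Theta_t\right],\qquad\tilde R_p\equiv\int_0^\infty e^{-pt}dR_t .
\end{equation}
Define the critical force
\begin{equation}
\theta_p\equiv\min_{\lambda\ge1/\tau}\frac{p+\lambda}{\sqrt\lambda}=
\begin{cases}(1+p\tau)/\sqrt\tau,&p\tau\le1,\\ 2\sqrt p,&p\tau\ge1.\end{cases}
\end{equation}
The unique minimizer is $\lambda_p\equiv\max(p,1/\tau)$. We write $\beta\equiv|\theta|/\theta_p$. For $0<\beta<1$, we show that $\tilde R_p$ converges, that it equals a power series $\sum_{n\ge1}\tilde r_n\theta^n$, and that
\begin{align}
\tilde V_p&\ge p\sum_{n=1}^\infty\theta_p^{2(n-1)}\tilde r_n^2,\label{eq:sum2}\\
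\frac{\tilde V_p}{\tilde R_p^2}&\ge p\left(\frac1{\theta^2}-\frac1{\theta_p^2}\right).\label{eq:main2}
\end{align}
In Sec.~\ref{sec:example}, we show that Eq.~\eqref{eq:main2} is optimal for all such $p$, $\tau$, and $\theta$.

We first estimate the resolvent. Substituting $f=\cL g$ into Eq.~\eqref{eq:tau} and using Eq.~\eqref{eq:ito} gives
\begin{equation}
E\equiv\|\nabla g\|_B^2=-\av{g\cL g}\le\tau\|\cL g\|^2 .
\end{equation}
Now let $g=(p-\cL)^{-1}(f-\av f)$ for a square-integrable $f$. If $E>0$, then $\lambda\equiv\|\cL g\|^2/E\ge1/\tau$, and the Cauchy--Schwarz inequality gives $\|g\|^2\ge E/\lambda$. Consequently,
\begin{equation}
\Var[f]=p^2\|g\|^2+2pE+\|\cL g\|^2\ge\frac{(p+\lambda)^2}\lambda E\ge\theta_p^2\|\nabla g\|_B^2 .
\label{eq:resolvent}
\end{equation}
The final bound also holds if $E=0$. The operator $\cK\equiv\bm Z^\top\nabla(p-\cL)^{-1}$ therefore satisfies
\begin{equation}
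\theta_p^2\|\cK f\|^2\le\|f\|^2-\av f^2 .
\label{eq:K}
\end{equation}

Let $h_t$ be the perturbed density at time $t$ divided by $P^{\rm ss}$, and let $\bar h\equiv p\int_0^\infty e^{-pt}h_t\,dt$. In Appendix~\ref{app:density}, we prove that $\bar h$ is square integrable for $\beta<1$ and that
\begin{equation}
\av{\bar hf}=\av f+\theta\av{\bar h\,\cK f}
\label{eq:hbar}
\end{equation}
for every square-integrable $f$. Taking $f=\bar h$ gives $\Var[\bar h]\le\beta\|\bar h\|\sqrt{\Var[\bar h]}$. Since $\av{\bar h}=1$, it follows that
\begin{equation}
\|\bar h\|^2\le\frac1{1-\beta^2}.
\label{eq:hnorm}
\end{equation}

Put $g_b\equiv(p-\cL)^{-1}b$ and $\bm\zeta\equiv\bm\Lambda+\nabla g_b$. By the Ito formula, the windowed observable equals $g_b(\bm x(0))+\int_0^\infty e^{-pt}\bm\zeta^\top d\bm M$. By Eq.~\eqref{eq:girsanov},
\begin{equation}
\frac{dR_t}{dt}=\av{h_t(b+\theta\bm Z^\top\bm\Lambda)}-\av b .
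\label{eq:rate}
\end{equation}
Using Eq.~\eqref{eq:hbar} with $f=b$, we obtain
\begin{equation}
p\tilde V_p=p\Var[g_b]+\|\bm\zeta\|_B^2,\qquad p\tilde R_p=\theta\av{\bar h\,\bm Z^\top\bm\zeta}.
\label{eq:VR}
\end{equation}
Hence $(p\tilde R_p)^2\le\theta^2\|\bar h\|^2p\tilde V_p$, and Eq.~\eqref{eq:hnorm} proves Eq.~\eqref{eq:main2}.

Finally, set $f_n\equiv\cK^{n-1}(\bm Z^\top\bm\zeta)$. Iterating Eq.~\eqref{eq:hbar} gives the power series with $p\tilde r_n=\av{f_n}$. Equation~\eqref{eq:K} reads $\av{f_n}^2\le\|f_n\|^2-\theta_p^2\|f_{n+1}\|^2$. Multiplying by $\theta_p^{2(n-1)}$, summing over $n$, and using $\|f_1\|^2\le p\tilde V_p$ proves Eq.~\eqref{eq:sum2}.

\subsection{Exact equality condition}

Let $0<\beta<1$, $\lambda=\lambda_p$, and $k=\theta\lambda/(p+\lambda)$. Equation~\eqref{eq:main2} is an equality if and only if there is a function $z$ in the domain of $\cL$ such that, almost everywhere,
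\begin{equation}
\bm Z^\top\bm B^{-1}\bm Z=1,\qquad\cL z=-\lambda(z-1),\qquad\bm B\nabla z=kz\bm Z,\qquad\bm\Lambda=c_1\nabla z,\qquad b=c_2,
\label{eq:equality}
\end{equation}
with constants $c_1\ne0$ and $c_2$.

For necessity, note that Eq.~\eqref{eq:hnorm} must be an equality. Then Eq.~\eqref{eq:resolvent} is an equality for $f=\bar h$, which forces $\cL g=-\lambda g$ and $g=(\bar h-1)/(p+\lambda)$. The estimate $|\av{\bar h\bm Z^\top\nabla g}|\le\|\bar h\|\|\nabla g\|_B$ must also be an equality. Since $\bar h>0$, this gives the first three conditions with $z=\bar h$ and some $k\neq0$. The value of $k$ follows by comparing $\lambda\Var[z]=k^2\|z\|^2$, from Eq.~\eqref{eq:ito}, with $(p+\lambda)\Var[z]=\theta k\|z\|^2$, from Eq.~\eqref{eq:hbar}. Equality in the step after Eq.~\eqref{eq:VR} requires that $g_b$ be constant and that $\bm\zeta\propto\nabla z$. These are the last two conditions.

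Conversely, Eq.~\eqref{eq:equality} implies $\av z=1$, $\cK z=kz/(p+\lambda)$, and $k^2=\beta^2\lambda$. Equations~\eqref{eq:hbar} and \eqref{eq:ito} then give $\av{\bar hz}=\|z\|^2=1/(1-\beta^2)$. Substitution into Eq.~\eqref{eq:VR} yields equality.

Under Eq.~\eqref{eq:equality}, $z$ is an autonomous process obeying $\dot z=-\lambda(z-1)+\sqrt2\,kz\,\xi$, known as the inverse-gamma diffusion \cite{FS}. In any dimension, an optimal system must therefore contain this process.

\subsection{Long-time limit}

Let $\kappa\equiv|\theta|\sqrt\tau>0$. Whenever the limits $\Delta j\equiv\lim_{T\to\infty}R_T/T$ and $D_\Theta\equiv\lim_{T\to\infty}V_T/(2T)$ exist and are finite, they satisfy
\begin{equation}
\frac{D_\Theta}{(\Delta j)^2}\ge\frac1{\theta^2}-\tau .
\label{eq:long}
\end{equation}
For an oscillator, this relates the phase diffusion coefficient to the frequency shift.

Only $\kappa<1$ requires proof, and then $\beta<1$ for every $p$. Since $\Theta_t$ has stationary increments, its covariance is $(V_t+V_s-V_{|t-s|})/2$. If $t$ and $s$ are independent exponential variables of rate $p$, then $|t-s|$ has the same distribution. Integrating by parts, we thus find
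\begin{equation}
p\tilde V_p=\frac{p^2}2\int_0^\infty e^{-pT}V_T\,dT,\qquad p\tilde R_p=p^2\int_0^\infty e^{-pT}R_T\,dT .
\label{eq:abel}
\end{equation}
These converge to $D_\Theta$ and $\Delta j$ as $p\to0$, so Eq.~\eqref{eq:long} follows from Eq.~\eqref{eq:main2}.

For any $\kappa$, and without assuming that these limits exist, we also have
\begin{equation}
\limsup_{T\to\infty}\frac1T\ln\frac{R_T^2}{V_T}\le\gamma\equiv
\begin{cases}0,&\kappa\le1,\\ 2(\kappa-1)/\tau,&1\le\kappa\le2,\\ \theta^2/2,&\kappa\ge2.\end{cases}
\label{eq:growth}
\end{equation}
Indeed, $\gamma/2$ is the positive part of $\max_{\lambda\ge1/\tau}(|\theta|\sqrt\lambda-\lambda)$. Every $p>\gamma/2$ therefore has $\beta<1$, and Eq.~\eqref{eq:rate} gives
\begin{equation}
|R_T|\le p^{-1}e^{pT}\|\bar h\|\,\|b+\theta\bm Z^\top\bm\Lambda\|+T|\av b| .
\end{equation}
In Eq.~\eqref{eq:rep}, $\bm\zeta$ now depends on time only through $T-t$, so $\int_0^T\|\bm\zeta\|_B^2dt$ is nondecreasing in $T$. Thus $V_T$ is eventually bounded away from zero unless $R_T$ vanishes identically. Letting $p\downarrow\gamma/2$ proves Eq.~\eqref{eq:growth}.

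Equation~\eqref{eq:CR} allows the rate $\theta^2/2$ for every force. The rate $\gamma$ is strictly smaller for all $0<\kappa<2$.

\subsection{Entropy production near equality}

Simulations suggest that dissipation helps an oscillator to be both precise and sensitive \cite{HV,Fei}. Equation~\eqref{eq:CR} cannot express this for a constant force and fixed additive noise, because $\mathbb D_{\rm PE}$ is then independent of the drift. Dissipation does, however, control the distance from the optimal bound.

For $p\tau\le1$, $0<\beta<1$, and $\sigma<\infty$, every \emph{current} satisfies
\begin{equation}
\frac{\tilde V_p}{\tilde R_p^2}\ge p\left(\frac1{\theta^2}-\frac1{\theta_p^2}\right)\left(1+\frac{c_\beta}{1+\sigma\tau}\right).
\label{eq:diss}
\end{equation}
The constant $c_\beta>0$ depends only on $\beta$ and can be chosen uniformly on compact subsets of $(0,1)$. For $0<\kappa<1$, Eq.~\eqref{eq:abel} then strengthens Eq.~\eqref{eq:long} for currents to
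\begin{equation}
\frac{D_\Theta}{(\Delta j)^2}\ge\left(\frac1{\theta^2}-\tau\right)\left(1+\frac{c_\kappa}{1+\sigma\tau}\right).
\label{eq:disslong}
\end{equation}

The proof is given in Appendix~\ref{app:diss}. Near equality, $\bm\zeta$ is close to the gradient of a state function. Unless $\sigma$ is large, time reversal forces that function to move almost like a martingale. Such free wandering is incompatible with Eq.~\eqref{eq:tau}.

\subsection{Example: Limit cycle oscillator}\label{sec:example}

Guided by Eq.~\eqref{eq:equality}, we consider an oscillator whose frequency depends on its amplitude:
\begin{equation}
\begin{aligned}
\dot x_1&=\frac\lambda k\left(e^{-kx_1}-1\right)-k+\theta+\sqrt2\,\xi_1,\\
\dot x_2&=\Omega e^{kx_1}+\sqrt2\,\xi_2 .
\end{aligned}
\label{eq:osc}
\end{equation}
Here $x_2$ has period $2\pi/\sqrt\lambda$, and the free parameters are $\lambda>0$, $\Omega>0$, and $a\equiv k/\sqrt\lambda\in(0,1)$. As in Ref.~\cite{HV}, the noise is additive and a constant force acts on one coordinate. We take $\theta>0$, since the other sign follows by reflection. Put $z\equiv e^{kx_1}$. Without noise and force, $z=\lambda/(\lambda+k^2)$ is a stable limit cycle.

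Appendix~\ref{app:osc} shows that $1/\lambda$ is admissible as both $\tau$ and $\tau_*$, and that
\begin{equation}
\av z=1,\qquad\av{z^2}=\frac1{1-a^2},\qquad\sigma=\frac{\Omega^2}{1-a^2}.
\label{eq:moments}
\end{equation}
Thus $\sigma$ can take any positive value. We use the phase $\phi\equiv x_2/\Omega+z/\lambda$, measured in units of time. It advances at a constant mean rate when $\theta=0$ (cf.~Ref.~\cite{SP}), because
\begin{equation}
\dot\phi=1+\frac{\theta k}\lambda z+\frac{\sqrt2\,k}\lambda z\,\xi_1+\frac{\sqrt2}\Omega\,\xi_2 .
\end{equation}
For the current $\Theta_T=\int_0^T\dot\phi\,dt$, we obtain
\begin{equation}
V_T=\frac{2T}{1-a^2}\left(\frac{a^2}\lambda+\frac1\sigma\right),\qquad
R_T=\frac{\theta k}\lambda\int_0^T\av{z(t)}_\theta\,dt,\qquad
\frac{d\av z_\theta}{dt}=\lambda-(\lambda-\theta k)\av z_\theta .
\label{eq:oscVR}
\end{equation}

First, choose $\lambda=\lambda_p$. For $a\beta<1$, the Laplace transform of Eq.~\eqref{eq:oscVR} gives
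\begin{equation}
\tilde R_p=\frac{\theta k}{\lambda p\,(1-a\beta)},\qquad
\frac{\tilde V_p}{\tilde R_p^2}=\frac p{\theta^2}\,\frac{(1-a\beta)^2}{1-a^2}\left(1+\frac\lambda{a^2\sigma}\right).
\label{eq:oscp}
\end{equation}
If $\beta<1$, we take $a=\beta$ and $\sigma\to\infty$. If $\beta\ge1$, we let $a\uparrow1/\beta$. Together with Eq.~\eqref{eq:main2}, this proves
\begin{equation}
\inf\frac{\tilde V_p}{\tilde R_p^2}=p\max\left(\frac1{\theta^2}-\frac1{\theta_p^2},\,0\right).
\end{equation}
The infimum runs over all systems obeying Eqs.~\eqref{eq:Z} and \eqref{eq:tau} and all currents with convergent $\tilde R_p$. Moreover, $\tilde r_n=(k/\lambda p)(a/\theta_p)^{n-1}$, so Eq.~\eqref{eq:sum2} becomes an equality as $\sigma\to\infty$. Since no $\tilde r_n$ vanishes, none of the weights in that sum can be increased with the others held fixed.

Second, let $\kappa<1$, $\lambda=1/\tau$, and $a=\kappa$. Then $\Delta j=\theta k/(\lambda-\theta k)$ and
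\begin{equation}
\frac{D_\Theta}{(\Delta j)^2}=\left(\frac1{\theta^2}-\tau\right)\left(1+\frac1{\kappa^2\sigma\tau}\right).
\label{eq:osclong}
\end{equation}
Thus Eq.~\eqref{eq:long} is optimal, and the coefficient of $\tau_*$ in Eq.~\eqref{eq:main1} cannot be reduced. Equations~\eqref{eq:oscp} and \eqref{eq:osclong} also show that the corrections in Eqs.~\eqref{eq:diss} and \eqref{eq:disslong} have the optimal order for $\sigma\tau\ge1$.

Third, if $\theta k>\lambda$, then $R_T^2/V_T$ grows at the exponential rate $2(\theta k-\lambda)$. For $\kappa>1$, the supremum of this rate over $k<\sqrt\lambda$ and $\lambda\ge1/\tau$ is $\gamma$. If $\theta k<\lambda$, the rate is zero. Hence all three cases of Eq.~\eqref{eq:growth} are optimal.

Reference~\cite{HV} defines the phase through deterministic isochrons, which here gives $x_2/\Omega+z/(\lambda+k^2)$. This differs from $\phi$ by a multiple of $z$, so its variance is $V_T+O(\sqrt T)$. Its response is $\int_0^T(\av z_\theta-1)\,dt+(\av{z(T)}_\theta-1)/(\lambda+k^2)$. Equation~\eqref{eq:osclong} and the growth rates are therefore the same for that phase.

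\section{Conclusion}

For additive observables of a steady state under a bounded static force, the extent to which the Chapman--Robbins inequality can be improved is governed by $\kappa=|\theta|\sqrt\tau$. For $\kappa<1$, the squared response exceeds the linear bound by at most the optimal factor $1/(1-\kappa^2)$ at long times, and a current approaches this factor only at diverging dissipation. For $1<\kappa<2$, exponential growth is possible, but at a reduced rate. For $\kappa\ge2$, the Chapman--Robbins rate cannot be lowered.

We have established optimality at finite duration for the exponential window, but only at long times for the rectangular window. The best constant in Eq.~\eqref{eq:diss} remains open. Our assumptions also exclude nonstationary initial states, such as those used in the simulations of Ref.~\cite{HV}.

\appendix

\section{Martingale representation}\label{app:mart}

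For $\theta=0$, $\bm M$ is a local martingale with covariation $2\bm B\,dt$. We regard $\cL$ as the generator on $L^2(P^{\rm ss})$. Every $g$ in its domain satisfies
\begin{equation}
dg(\bm x)=\cL g\,dt+\nabla g^\top d\bm M,\qquad\|\nabla g\|_B^2=-\av{g\cL g}.
\label{eq:ito}
\end{equation}
To see this, first let $g=(1-\cL)^{-1}f$ with $f$ smooth and compactly supported. Then $g$ is smooth by elliptic regularity, and $g$ and $\cL g$ are bounded. The Ito formulas for $g$ and $g^2$, together with stationarity, give Eq.~\eqref{eq:ito}. These functions form a core for $\cL$, so both relations extend to the whole domain.

Next, let $b(\bm x,t)$ be smooth and compactly supported. The function $G_t=\int_t^Te^{(s-t)\cL}b(\cdot,s)\,ds$ is bounded and smooth and solves $(\partial_t+\cL)G_t=-b$. The Ito formula gives Eq.~\eqref{eq:rep} with $G=G_0$ and $\bm\zeta=\bm\Lambda+\nabla G_t$. The case $\bm\Lambda=0$ shows that
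\begin{equation}
\|G_0\|^2+2\int_0^T\|\nabla G_t\|_B^2\,dt\le T\int_0^T\|b\|^2dt .
\end{equation}
The representation thus extends to all square-integrable $b$.

By the Girsanov theorem, the likelihood ratio of the trajectory up to time $t$ is
\begin{equation}
L_t=\exp\left(\frac\theta2\int_0^t\bm Z^\top\bm B^{-1}d\bm M-\frac{Q_t}2\right),\qquad
Q_t\equiv\frac{\theta^2}2\int_0^t\bm Z^\top\bm B^{-1}\bm Z\,ds .
\end{equation}
Since $L_t^2e^{-Q_t}$ is a martingale, $\mathbb D_{\rm PE}=\av{L_T^2}-1\le e^{\theta^2T/2}-1$, with equality if Eq.~\eqref{eq:Z} is an equality. The density ratio $h_t$ is the conditional mean of $L_t$ given $\bm x(t)$. Hence $h_t>0$ and $\|h_t\|^2\le e^{\theta^2t/2}$. Using $dL_t=(\theta/2)L_t\bm Z^\top\bm B^{-1}d\bm M$ and the Ito isometry, we find
\begin{equation}
\left\langle\int_0^T\bm\zeta^\top d\bm M\right\rangle_\theta
=\theta\int_0^T\av{L_t\bm Z^\top\bm\zeta}\,dt
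=\theta\int_0^T\av{h_t\bm Z^\top\bm\zeta}\,dt .
\label{eq:girsanov}
\end{equation}
The initial distribution does not depend on $\theta$, so Eq.~\eqref{eq:shift} follows.

\section{Averaged density}\label{app:density}

Let $H_T\equiv p\int_0^Te^{-pt}h_t\,dt$, which is square integrable for finite $T$. For a square-integrable $f$, put $g=(p-\cL)^{-1}f$. Applying Eqs.~\eqref{eq:ito} and \eqref{eq:girsanov} to $e^{-pt}g(\bm x(t))$ and using $p\av g=\av f$ gives
\begin{equation}
\av{H_Tf}=\av f-pe^{-pT}\av{h_Tg}+\theta\av{H_T\,\cK f}.
\label{eq:HT}
\end{equation}
Choose $f=H_T\ge0$. The resolvent preserves positivity, so the boundary term is nonpositive. By Eq.~\eqref{eq:K}, $\|H_T\|^2\le1+\beta\|H_T\|^2$. For $\beta<1$, the increasing family $H_T$ is therefore bounded in $L^2(P^{\rm ss})$ and converges there to $\bar h$.

For bounded $f$, the function $g$ is bounded, and the boundary term in Eq.~\eqref{eq:HT} vanishes as $T\to\infty$. This proves Eq.~\eqref{eq:hbar} for bounded $f$, and the general case follows by continuity.

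\section{Lower bound involving entropy production}\label{app:diss}

We prove Eq.~\eqref{eq:diss}. We take $\theta>0$ and choose the time unit so that $\tau=1$. Then $p\le1$ and $1\le\theta_p\le2$. The constants $c$, and those implied by $O(\cdot)$, depend only on $\beta$ and are uniform on compact subsets of $(0,1)$.

\subsection{Stability of the equality condition}

We may assume $\tilde R_p\ne0$. Put $\mu\equiv1/(1-\beta^2)$, and define $\epsilon\in[0,1)$ by $\tilde R_p^2/\tilde V_p=(1-\epsilon^2)\theta^2\mu/p$. Since $1/(1-\epsilon^2)\ge1+\epsilon^2$, it suffices to bound $\epsilon\sqrt{1+\sigma}$ from below by a positive constant.

Rescale the current so that $p\tilde V_p=\theta^2\mu$ and $p\tilde R_p=\theta^2\mu\sqrt{1-\epsilon^2}$. Let $\bm w\equiv\theta\bar h\bm B^{-1}\bm Z$. Equation~\eqref{eq:VR} gives
\begin{equation}
\|\bm\zeta-\bm w\|_B^2+p\Var[g_b]+\theta^2\left(\mu-\|\bar h\|^2\right)+\theta^2\av{\bar h^2(1-\bm Z^\top\bm B^{-1}\bm Z)}
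=2\theta^2\mu-2p\tilde R_p\le2\theta^2\mu\epsilon^2 .
\label{eq:stab}
\end{equation}
All four terms on the left are nonnegative, so each is $O(\epsilon^2)$. Using $\av{\bar h}=1$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}
\av{\bm Z^\top\bm\zeta}=\theta\av{\bar h\bm Z^\top\bm B^{-1}\bm Z}+O(\epsilon)=\theta+O(\epsilon).
\label{eq:overlap}
\end{equation}

Let $g\equiv\theta_p^2(p-\cL)^{-1}(\bar h-1)$. Equation~\eqref{eq:resolvent} gives $\|\nabla g\|_B^2\le\theta_p^2\Var[\bar h]$, and Eq.~\eqref{eq:hbar} gives $\av{\nabla g^\top\bm B\bm w}=\theta_p^2\Var[\bar h]$. Therefore
\begin{equation}
\|\nabla g-\bm w\|_B^2\le\theta^2\|\bar h\|^2-\theta_p^2\Var[\bar h]=\theta_p^2\left(1-\frac{\|\bar h\|^2}\mu\right)=O(\epsilon^2).
\end{equation}
Thus $\bm\delta\equiv\bm\zeta-\nabla g$ satisfies $\|\bm\delta\|_B\le c\epsilon$.

\subsection{Time reversal}

The adjoint of $\cL$ in $L^2(P^{\rm ss})$ acts on smooth compactly supported functions as the diffusion operator with matrix $\bm B$ and drift $\bm A-2\bm v$. The reversed stationary process solves the martingale problem for this operator. A Stratonovich integral changes sign under reversal. Converting it to Ito form in both time directions and subtracting gives the Lyons--Zheng decomposition \cite{LZ}: for a smooth field $\bm\chi$,
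\begin{equation}
\int_0^t\bm\chi^\top\circ d\bm x=\frac{X^+-X^-}2+\int_0^t\bm\chi^\top\bm v\,ds .
\end{equation}
Here $X^\pm$ are forward and backward Ito integrals with second moment $2t\|\bm\chi\|_B^2$. The mean absolute value of the left-hand side is thus at most $\|\bm\chi\|_B(\sqrt{2t}+t\sqrt\sigma)$.

Because $\Theta_t$ is a current, $\Psi_t\equiv\Theta_t+[g_b-g]_{\bm x(0)}^{\bm x(t)}$ is such an integral with $\bm\chi=\bm\delta$ when $g_b-g$ is smooth. Approximating $g_b-g$ by the core of Appendix~\ref{app:mart}, we obtain in general
\begin{equation}
\av{|\Psi_t|}\le\|\bm\delta\|_B\left(\sqrt{2t}+t\sqrt\sigma\right).
\end{equation}
Let $X_t\equiv\int_0^t\bm\zeta^\top d\bm M$, so that $\av{X_t^2}\le ct$. By Eq.~\eqref{eq:ito},
\begin{equation}
U_t\equiv g(\bm x(t))-g(\bm x(0))-X_t=p\int_0^tg_b\,ds-\Psi_t .
\end{equation}
Since $\av{U_t}=0$, we may center both terms on the right. Equation~\eqref{eq:stab} then yields
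\begin{equation}
\av{|U_t|}\le pt\sqrt{\Var[g_b]}+2\av{|\Psi_t|}\le c\epsilon\sqrt{1+\sigma}\,(1+t).
\label{eq:U}
\end{equation}

\subsection{A slow observable}

For $\eta,q\in(0,1]$, define
\begin{equation}
u\equiv e^{i\eta\sqrt q\,g},\qquad Y\equiv q\int_0^\infty e^{-qt}u(\bm x(t))\,dt,\qquad
\Xi\equiv\sqrt q\int_0^\infty e^{-qt}\bm Z^\top\bm B^{-1}d\bm M .
\end{equation}
The quadratic variation of $\Xi$ is at most one. Hence $\av{\Xi^2}\le1$ and $\av{\Xi^4}\le c$, and $\Xi$ has zero mean given $\bm x(0)$. We estimate $I\equiv\av{u(\bm x(0))^*\,Y\,\Xi}$ in two ways.

With $G=(q-\cL)^{-1}u$, we have $Y=qG(\bm x(0))+q\int_0^\infty e^{-qt}\nabla G^\top d\bm M$. Apply Eq.~\eqref{eq:resolvent} at rate $q$ to the real and imaginary parts of $u$. The stochastic integral then has mean square at most $q/\theta_q^2\le q$, and so $|I|\le\sqrt q$.

On the other hand, $u(\bm x(0))^*u(\bm x(t))=e^{i\eta\sqrt q(X_t+U_t)}$. For real $y$, we have $|e^{iy}-1|^2\le2|y|$ and $|e^{iy}-1-iy|\le|y|^{3/2}$. The Cauchy--Schwarz and H\"older inequalities give
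\begin{equation}
\left|\av{e^{i\eta\sqrt q(X_t+U_t)}\Xi}-i\eta\sqrt q\,\av{X_t\Xi}\right|
\le\left(2\eta\sqrt q\,\av{|U_t|}\right)^{1/2}+c\eta^{3/2}(qt)^{3/4}.
\end{equation}
The Ito isometry gives $\sqrt q\,\av{X_t\Xi}=2\av{\bm Z^\top\bm\zeta}(1-e^{-qt})$. Integrating against $qe^{-qt}dt$ and using Eqs.~\eqref{eq:overlap} and \eqref{eq:U}, we arrive at
\begin{equation}
\eta(\theta-c\epsilon)\le\sqrt q+c\eta^{3/2}+c\left(\frac{\eta\epsilon\sqrt{1+\sigma}}{\sqrt q}\right)^{1/2}.
\end{equation}
Set $q=\eta^3$, and choose $\eta$ so small that $(1+c)\sqrt\eta\le\beta/2$. Since $\theta\ge\beta$,
\begin{equation}
\frac{\eta\beta}2\le c\eta\epsilon+c\eta^{-1/4}\left(\epsilon\sqrt{1+\sigma}\right)^{1/2}.
\end{equation}
This bounds $\epsilon\sqrt{1+\sigma}$ from below by a positive constant depending only on $\beta$, which proves Eq.~\eqref{eq:diss}.

\section{Steady state of the oscillator}\label{app:osc}

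For $\theta=0$, Eq.~\eqref{eq:osc} gives $\dot z=-\lambda(z-1)+\sqrt2\,kz\,\xi_1$. The solution of this linear equation stays positive and does not explode. The steady-state density is uniform in $x_2$ and is
\begin{equation}
P^{\rm ss}\propto\exp\left[-\frac\lambda{k^2}e^{-kx_1}-\left(\frac\lambda k+k\right)x_1\right].
\end{equation}
Thus $1/z$ has a gamma distribution with shape $1+a^{-2}$ and rate $a^{-2}$, and $\bm v=(0,\Omega z)^\top$. This gives Eq.~\eqref{eq:moments}.

We bound the relaxation rate by a standard coupling argument \cite{CW}. Two solutions driven by the same noise satisfy $\av{|z(t)-z'(t)|}=e^{-\lambda t}|z(0)-z'(0)|$ for fixed initial values. For a function $f(z)$ with Lipschitz constant one, it follows that $\Var[e^{t\cL}f]\le e^{-2\lambda t}\Var[z]$. The process $x_1$ is reversible, so the spectral measure of $f-\av f$ for $-\cL$ has no mass below $\lambda$. Lipschitz functions are dense, and hence
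\begin{equation}
\Var[e^{t\cL}f]\le e^{-2\lambda t}\Var[f]
\label{eq:gap}
\end{equation}
for all square-integrable functions of $x_1$.

The semigroup preserves each Fourier sector $f(x_1)e^{in\sqrt\lambda\,x_2}$. In that sector, averaging over $\xi_2$ produces the factor $e^{-n^2\lambda t}$, and the remaining factor has modulus at most $e^{t\cL}|f|$. The sectors are orthogonal, so Eq.~\eqref{eq:gap} holds for all square-integrable functions. Therefore $1/\lambda$ is admissible as both $\tau$ and $\tau_*$.

\end{document}
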